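# DATA MASKING FOR DIRECTIONAL FALSE DISCOVERY RATE CONTROL UNDER GAUSSIAN DEPENDENCE WITH BOUNDED MULTIPLE CORRELATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Leung (2022) showed that an interactive data masking algorithm, ZDIRECT, controls the directional false discovery rate (dFDR) for $m$ independent normal z-values. We remove the independence assumption. The z-values are jointly normal with unit variances, and all that is known about their correlation matrix is a bound $\rho<1$ on the multiple correlation of each z-value with the others. We first show that the worst-case dFDR of ZDIRECT at level $q$ tends to $\min(1,qe^c)$ when $\rho\log m\to c$. We then give an algorithm, ZFLOOR, that controls the dFDR at level $q$ for every $m$, every mean vector, every such matrix and every way of interacting with the masked data. It contains ZDIRECT as the case $\rho=0$, and the constant through which $\rho$ enters its stopping rule cannot be improved. For effects that fill a vanishing fraction of large known blocks, it attains the minimax signal threshold.

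## 1. Introduction

Large-scale studies often ask for the direction of each of many effects. Suppose that we observe z-values
$$z=(z_1,\dots,z_m)\sim N(\mu,\Sigma),\qquad \Sigma_{11}=\dots=\Sigma_{mm}=1,$$
select a set $\mathcal R$, and declare the sign of $\mu_i$ for each $i\in\mathcal R$. A declaration is false if the sign is wrong or if $\mu_i=0$. With $V$ the number of false declarations, the directional false discovery proportion and rate are
$$\mathrm{dFDP}=\frac{V}{1\vee|\mathcal R|},\qquad \mathrm{dFDR}=\mathbb E[\mathrm{dFDP}].$$
Power is measured by the expected number of true discoveries, $\mathrm{ETD}=\mathbb E[|\mathcal R|-V]$.

For $\Sigma=I$, the directional BH procedure controls the dFDR (Benjamini and Yekutieli, 2005). Leung (2022, Theorem 3.1) proved the same for ZDIRECT, which builds on the data masking of Lei and Fithian (2018). Its appeal is that the analyst may fit any model to partially hidden data without endangering the guarantee. Leung and Tran (2024) extended this result to families with monotone likelihood ratio, still under independence.

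Less is known under dependence. If $\Sigma$ is known, one can use knockoffs (Barber and Candès, 2019) or conditional calibration (Fithian and Lei, 2022). If it is unknown, even the BH procedure can exceed its level (Lei, 2026). Data-driven weights can be used when the hypotheses split into independent folds (Ignatiadis and Huber, 2021), or approximately when the weights have low complexity (Li and Barber, 2019). Barber et al. (2020) and Zhang (2026) bound the error inflation of knockoff-type thresholds whose symmetry assumption fails. We know of no interactive procedure that keeps its nominal level under unknown correlations of fixed size.

We measure dependence by the multiple correlations $\rho_i$, defined by $1-\rho_i^2=\mathrm{Var}(z_i\mid z_{-i})$. Sarkar and Zhang (2025) use the same quantities to modify the BH procedure. For $\rho\in[0,1)$, let
$$\mathcal C_m(\rho)=\{\Sigma:\ \rho_i\le\rho\ \text{ for all } i\}.$$
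This class contains every correlation matrix whose smallest eigenvalue is at least $1-\rho^2$. It requires no sparsity or sign pattern, and it allows strong dependence such as equicorrelation $\rho^2$. Our main result, Theorem 3.1, extends Leung's theorem from $\mathcal C_m(0)=\{I\}$ to $\mathcal C_m(\rho)$ for every known $\rho<1$.

Section 2 determines how much dependence ZDIRECT itself tolerates. Section 3 presents the new algorithm. Section 4 studies its power in two asymptotic regimes, and Section 5 discusses limitations. All proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The vector $z_{-i}$ omits the $i$th coordinate. The standard normal density and upper tail function are $\phi$ and $\bar\Phi$, and $\phi_s$ is the $N(0,s^2)$ density.

## 2. Data masking under correlation

We describe masking for a set $\mathcal S\subseteq[m]$ and numbers $p_i\in(0,1)$, $i\in\mathcal S$. The analyst is shown only the *masked values* $(\mathrm{sgn}(z_i),\,p_i\wedge(1-p_i))$, and uses them to choose $\mathcal M_0\subseteq\mathcal S$. At step $t=0,1,\dots$, the masked set $\mathcal M_t$ splits into
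$$\mathcal R_t=\{i\in\mathcal M_t:p_i<1/2\},\qquad \mathcal A_t=\mathcal M_t\setminus\mathcal R_t .$$
Unless the algorithm stops, the analyst chooses $\mathcal M_{t+1}$ subject to two conditions.

**(C1)** The choice uses only the masked values, the $z_i$ with $i\notin\mathcal M_t$, and the counts $|\mathcal A_u|,|\mathcal R_u|$ for $u\le t$.

**(C2)** $\mathcal M_{t+1}\subsetneq\mathcal M_t$.

The analyst may always use fixed side information and independent randomization. On stopping at step $\tau$, the algorithm declares $\mathrm{sgn}(z_i)$ for each $i\in\mathcal R_\tau$. If $\mathcal M_t$ becomes empty first, it declares nothing.

ZDIRECT takes $\mathcal S=[m]$ and $p_i=2\bar\Phi(|z_i|)$, and stops as soon as $1+|\mathcal A_t|\le q|\mathcal R_t|$. Leung (2022) does not show the counts to the analyst. Our upper bounds allow them, and our lower bounds do not use them.

**Theorem 2.1** (Worst-case dFDR of ZDIRECT). *Let $q\in(0,1)$ and $\omega=\rho/\sqrt{1-\rho^2}$.*

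*(i) If $0<\omega<1$, then for every $\mu$, every $\Sigma\in\mathcal C_m(\rho)$ and every analyst, ZDIRECT satisfies*
$$\mathrm{dFDR}\le q\,(m/\sqrt\omega)^{\omega}.$$

*(ii) If $m\to\infty$ and $\rho=\rho(m)$ satisfies $\rho\log m\to c\in[0,\infty]$, then the supremum of the dFDR over all $\mu$, all $\Sigma\in\mathcal C_m(\rho)$ and all analysts tends to $1\wedge qe^c$.*

So the original guarantee survives asymptotically if and only if $\rho\log m\to0$. For fixed $\rho>0$ the worst case tends to one.

The cause is the distance between the two values that the mask confuses. An extreme $z_i$ is paired with a point near zero. Once other z-values are revealed, the conditional mean of $z_i$ moves, and even a small move changes the odds between two distant points substantially.

## 3. A z-value method for directional false discovery rate control under dependence

We modify the mask in two ways. Both paired points are placed beyond a *floor* $f_i$ chosen by the analyst, and the pairing is calibrated under a wider null $N(0,1/\vartheta)$. Beyond the floor, the wider null absorbs any moderate move of the conditional mean. Large moves are rare enough to be paid for separately. Conditional p-values (Zhao et al., 2019) and widened nulls (Efron, 2007) are both familiar, and it is their combination that gives a finite-sample guarantee here.

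Fix $\vartheta\in(0,1]$ and $q_0\in[0,q)$ in advance. ZFLOOR has two stages.

*First stage.* All floors start at $f_i=0$. The analyst's *record* consists of all the signs $\mathrm{sgn}(z_i)$, together with the values $z_i$ for which $|z_i|\le f_i$.

**(C0)** In each of finitely many rounds, the analyst uses the current record to raise any of the floors, possibly to $\infty$, or to end the stage.

*Second stage.* The floors are frozen. For the *survivors* $\mathcal S=\{i:|z_i|>f_i\}$, put
$$p_i=\frac{\bar\Phi(\sqrt\vartheta\,|z_i|)}{\bar\Phi(\sqrt\vartheta\,f_i)}.\tag{3.1}$$
The analyst keeps the record and proceeds under (C1) and (C2). Define
$$k=k(\vartheta)=\Big\{1+(1-\vartheta)^2\,\frac{1-\rho^2}{\rho^2}\Big\}^{1/2},\qquad g(u)=\frac u2\,(2-\log u)^2,$$
and let $D(f)=m\,g\big(2\bar\Phi(kf)\big)$. The algorithm stops at the first step $\tau$ at which
$$1+|\mathcal A_\tau|\le(q-q_0)\,|\mathcal R_\tau|\tag{3.2}$$
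and
$$D\Big(\min_{i\in\mathcal M_\tau}f_i\Big)\le q_0\,|\mathcal R_\tau|.\tag{3.3}$$
When $\rho=0$, condition (3.3) is omitted.

**Theorem 3.1** (Exact dFDR control of ZFLOOR). *Let $q\in(0,1)$ and $\rho\in[0,1)$.*

*(i) For every $m$, every $\mu\in\mathbb R^m$, every $\Sigma\in\mathcal C_m(\rho)$ and every analyst obeying (C0)–(C2),*
$$\mathbb E_{\mu,\Sigma}\left[\frac{|\{i\in\mathcal R_\tau:\mathrm{sgn}(z_i)\ne\mathrm{sgn}(\mu_i)\}|}{1\vee|\mathcal R_\tau|}\right]\le q.$$

*(ii) The constant $k$ is the largest possible. Fix $\rho>0$, $q_0>0$ and $\vartheta$, and replace $k$ in (3.3) by any $k'>k$. Then there are matrices in $\mathcal C_m(\rho)$ and analysts for which the dFDR at $\mu=0$ tends to one as $m\to\infty$.*

With $\rho=0$, $\vartheta=1$, $q_0=0$ and all floors zero, ZFLOOR is ZDIRECT, and part (i) is Theorem 3.1 of Leung (2022).

The usual martingale proof needs conditionally independent masked values. Our proof (Appendix C) instead adapts the leave-one-out argument of Barber et al. (2020) to the interactive setting. The false discoveries that this argument cannot cover are bounded with a p-to-e calibrator (Vovk and Wang, 2021), in the manner of Wang and Ramdas (2022).

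### 3.1. How low the floors may be

A BH-type rule that makes $R$ discoveries, with $R/m$ small, needs a cutoff of about $\sqrt{2\log(m/R)}$. Condition (3.3) asks only that the floors exceed about $1/k$ times this value. Above that level, the analyst can use covariates, spatial structure or neighbouring z-values in any way.

The parameter $\vartheta$ sets a trade-off. As $\vartheta\downarrow0$, $k$ increases to $1/\rho$ and the floors may be lowest. As $\vartheta\uparrow1$, the mask becomes less conservative. The next section treats these two ends in turn.

## 4. Power

First consider structured signals. Let $[m]$ be divided into $B$ known blocks of size $b$. Let $\Theta(\Delta)$ consist of the mean vectors with $|\mu_i|\ge\Delta$ throughout $n\ge1$ unknown *active* blocks, and $\mu_i=0$ elsewhere. Put $\ell=\log(B/n)$. We let $b\to\infty$ and $\ell\to\infty$.

The analyst raises a common floor $f$ through the integers $f_0,f_0+1,\dots$, where $f_0\to\infty$ and $f_0=o(\sqrt\ell)$. Let $\mathcal M(f)$ be the set of survivors in those blocks where at least half of the indices survive. The first stage ends when $D(f)\le q_0|\mathcal M(f)|/2$ or no survivors remain, and then $\mathcal M_0=\mathcal M(f)$.

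**Theorem 4.1** (Minimax signal threshold). *Fix $\rho,\epsilon\in(0,1)$ and $0<q_0<q<1$.*

*(i) Let $\Delta=(1+\epsilon)\rho\sqrt{2\ell}$. For every sufficiently small fixed $\vartheta$, ZFLOOR with this analyst has $\mathrm{ETD}/(nb)\to1$, uniformly over $\mu\in\Theta(\Delta)$ and $\Sigma\in\mathcal C_m(\rho)$.*

*(ii) Let $\Delta=(1-\epsilon)\rho\sqrt{2\ell}$. There is a $\Sigma\in\mathcal C_m(\rho)$ under which every procedure with $\mathrm{dFDR}\le q$ on $\Theta(\Delta)$ satisfies*
$$\limsup\ \inf_{\mu\in\Theta(\Delta)}\mathrm{ETD}/(nb)\le q,$$
*even if it knows $\Sigma$.*

Thus the restriction on the floors reflects a limit that binds all procedures. For comparison, a procedure that treats the indices symmetrically, such as directional BH, needs $\Delta\ge(1-o(1))\sqrt{2\ell}$ even under independence (Appendix D).

Next we ask what is lost when the analyst guards against dependence that turns out to be absent.

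**Theorem 4.2** (Small loss under independence). *Fix $\rho,\eta,\epsilon\in(0,1)$ and $0<q_0<q<1$. There are $v\in(0,1/2)$, $\vartheta\in(0,1)$ and $c>0$ with the following property.*

*Let $\Sigma=I$, and let every nonzero mean satisfy $|\mu_i|\ge\eta\sqrt{\log m}$. Let the first stage be any strategy that gives all survivors floors in $[f_*,\eta^{-1}\sqrt{\log m}]$, where $f_*\ge\eta\sqrt{\log m}$ is non-random. Take $\mathcal M_0=\{i\in\mathcal S:p_i\wedge(1-p_i)\le v\}$. Then, with probability tending to one, ZFLOOR reports $\mathcal R_0$ whenever*
$$\mathrm{dFDP}(\mathcal R_0)\le q-q_0-\epsilon\qquad\text{and}\qquad|\mathcal R_0|\ge(\log m)\vee m^{1-c}\bar\Phi(f_*).$$

Here $\mathcal R_0$ thresholds each $|z_i|$ at a point within $O(1/\sqrt{\log m})$ of its floor, and $q_0$ and $\epsilon$ can be arbitrarily small. In this regime, ZFLOOR accepts an adaptively built set as soon as its *true* error proportion is slightly below $q$.

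## 5. Discussion

Data masking gives finite-sample dFDR control without knowledge of $\Sigma$, provided that one scalar bound is available. If none is, a bound can be enforced by adding noise. For any correlation matrix and an independent $\xi\sim N(0,I)$, the vector $\rho z+\sqrt{1-\rho^2}\,\xi$ has covariance in $\mathcal C_m(\rho)$. Theorem 3.1 then applies, at the price of shrinking the means by the factor $\rho$.

Some questions remain open. Our proof uses joint normality, whereas Leung and Tran (2024) allow other marginal families under independence. The power results are asymptotic and concern floors that tend to infinity. We do not claim that ZFLOOR retains the power of ZDIRECT for dense weak effects when $\rho$ is fixed. We have also not studied numerically how to choose $\vartheta$ and $q_0$.

## Appendix A. Preliminary lemmas

We condition on the analyst's randomization, so that every choice is a function of $z$. Write
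$$e_i=z_i-\mu_i,\qquad a_i=\mathbb E[e_i\mid z_{-i}],\qquad s_i^2=1-\rho_i^2.$$
Then $a_i\sim N(0,\rho_i^2)$, and $e_i-a_i\sim N(0,s_i^2)$ is independent of $z_{-i}$.

Replacing a survivor $z_i$ by another value of the same sign beyond its floor leaves every round of the first stage unchanged. For $i\in\mathcal S$, let $T_iz$ be the replacement that turns $p_i$ into $1-p_i$. It also preserves all masked values. Define
$$w_i(z)=\frac{\mathbf 1(i\in\mathcal R_\tau)}{1+|\mathcal A_\tau|},$$
with $w_i=0$ if nothing is declared. The following lemma applies to both ZDIRECT and ZFLOOR.

**Lemma A.1.** *For every $z$, $\ \sum_{i\in\mathcal S:\,p_i>1/2}w_i(T_iz)\le1$.*

*Proof.* Let $J$ index the nonzero terms, and take distinct $j,l\in J$. Compare the runs on $T_jz$ and $T_lz$. They have the same record and the same $\mathcal M_0$.

Suppose that they reach step $t$ with the same history and the same $\mathcal M_t$. This set contains $j$, because the first run eventually reports $j$. Likewise it contains $l$. In each run exactly one of $j,l$ lies in $\mathcal R_t$, and all other coordinates agree. The two runs therefore show the same counts and revealed values. They either both stop or choose the same $\mathcal M_{t+1}$.

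Hence all runs indexed by $J$ stop with a common masked set $\mathcal M\supseteq J$. In each of them,
$$1+|\mathcal A_\tau|=|\{i\in\mathcal M:p_i(z)\ge1/2\}|\ge|J|.$$
So each of the $|J|$ terms is at most $1/|J|$. $\square$

Fix $i$, $z_{-i}$ and a sign $\sigma$, and write $x=\sigma z_i$. By the invariance noted above, the set of $x>0$ for which $i$ survives is either empty or a half-line $(F,\infty)$ on which $f_i=F$. Here $F$ depends only on $i$, $\sigma$ and $z_{-i}$. Formula (3.1) maps this half-line decreasingly onto $(0,1)$.

Let $\psi(x)=\phi_{s_i}(x-\sigma\mu_i-\sigma a_i)$ be the conditional density of $x$. On the scale of $p=p_i$ it becomes the sub-density
$$h(p)=\psi(x)\,\frac{\bar\Phi(\sqrt\vartheta F)}{\sqrt\vartheta\,\phi(\sqrt\vartheta x)}.\tag{A.1}$$
Let $W(p)$ be $w_i$ as a function of $p$, and set $W=0$ in the empty case. Then
$$\mathbb E[w_i\mathbf 1(\mathrm{sgn}(z_i)=\sigma)\mid z_{-i}]=\int_0^{1/2}W(p)h(p)\,dp.\tag{A.2}$$
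Taking expectations in Lemma A.1 gives
$$\sum_{i,\sigma}\mathbb E\int_0^{1/2}W(p)h(1-p)\,dp\le1.\tag{A.3}$$

We also need a tail approximation. It uses the standard hazard bounds $x_+\le\phi(x)/\bar\Phi(x)\le x_++1$, which imply
$$\bar\Phi(x')\le e^{-(x'^2-x^2)/2}\,\bar\Phi(x)\qquad(0\le x\le x').\tag{A.4}$$

**Lemma A.2.** *Fix $s,\vartheta\in(0,1]$ and $u\in(0,1)$. Let $X\sim N(\theta,s^2)$ and $p=\bar\Phi(\sqrt\vartheta X)/\bar\Phi(\sqrt\vartheta f)$. As $f\to\infty$, uniformly in $\theta\ge0$,*
$$P(p\le u\mid X>f)=u^\lambda+o(1),\qquad\lambda=\frac{(f-\theta)_+}{\vartheta s^2f}.$$

*Proof.* We have $\{p\le u\}=\{X\ge x_u\}$, where $\log(1/u)=\int_f^{x_u}(\vartheta x+O(1))\,dx$. Thus $x_u-f\sim\log(1/u)/(\vartheta f)$. On $[f,x_u]$ the hazard of $X$ is $(f-\theta)_+/s^2+O(1)$. Its integral is $\lambda\log(1/u)+o(1)$, uniformly because $\lambda\le1/(\vartheta s^2)$. $\square$

## Appendix B. Proof of Theorem 2.1

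*Part (i).* Here $F=0$ and $\vartheta=1$. Put $r=1/\omega>1$. For $x$ with $p<1/2$, let $\check x\in(0,x)$ be the point corresponding to $1-p$. Consider a pair $(i,\sigma)$ with $\theta=\sigma\mu_i\le0$, so that declaring $\sigma$ would be false. By (A.1),
$$I_{i,\sigma}:=\mathbb E\int_0^{1/2}h(p)^rh(1-p)^{1-r}dp=\int\mathbb E\Big[\psi(x)^r\Big\{\psi(\check x)\frac{\phi(x)}{\phi(\check x)}\Big\}^{1-r}\Big]dx,$$
where the last integral runs over these $x$.

Write $\sigma a_i=\rho_iy$ with $y$ standard normal, and use the identity
$$\phi(y)\,\phi_{s_i}(x-\theta-\rho_iy)=\phi(x-\theta)\,\phi_{s_i}\big(y-\rho_i(x-\theta)\big).$$
The Gaussian integral over $y$ shows that the last expectation equals
$$\phi(x-\theta)\,e^{(r-1)\theta(x-\check x)}\exp\Big\{\frac{r(r-1)\rho_i^2(x-\check x)^2}{2s_i^2}\Big\}\le\phi(x)\,e^{(1-\omega)x^2/2}.$$
The inequality uses $\theta\le0$, $\rho_i/s_i\le\omega$ and $r(r-1)\omega^2=1-\omega$. Hence $I_{i,\sigma}\le1/(2\sqrt\omega)$.

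There are at most $2m$ such pairs. By (A.2), Hölder's inequality, $W\le1$ and (A.3),
$$\mathbb E\frac V{1+|\mathcal A_\tau|}\le\Big(\sum I_{i,\sigma}\Big)^{1/r}\Big(\sum\mathbb E\int_0^{1/2}W^{r/(r-1)}h(1-p)\,dp\Big)^{1-1/r}\le(m/\sqrt\omega)^\omega.$$
The stopping rule gives $\mathrm{dFDP}\le qV/(1+|\mathcal A_\tau|)$, which proves (i).

*Part (ii).* The upper bound follows from (i). The classes $\mathcal C_m(\rho)$ increase with $\rho$, so it suffices to prove the lower bound for $c<\infty$.

Fix $\epsilon\in(0,1)$. Let $H=[x_0,x_0+1]$ with $x_0^2=(1-\epsilon)\log m$, and put $s^2=1-\rho^2$. Take $N=\lfloor m/3\rfloor$ independent pairs $(X,Y)$ of mean-zero z-values with correlation $\rho$. Let all other z-values be independent. Define
$$P_m=\int_{H^2}\phi(x)\phi_s(y-\rho x)\,dx\,dy,\qquad Q_m=\int_{H^2}\phi(x)\phi_s(y-\rho\check x)\,dx\,dy.$$
These are the probabilities that $Y\in H$ and that $X$, respectively its mirror point, lies in $H$. We have $P_m=m^{-1+\epsilon+o(1)}$. The logarithm of the ratio of the integrands is
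$$\frac{\rho(x-\check x)\{2y-\rho(x+\check x)\}}{2s^2}\to(1-\epsilon)c$$
uniformly on $H^2$. Hence $P_m/Q_m\to e^{(1-\epsilon)c}$.

Give mean $m$ to
$$n_1=\big\lceil\big((1+\epsilon)NQ_m/q-NP_m\big)_+\big\rceil=o(m)$$
of the unpaired z-values, and mean zero to the rest. The analyst starts from $\mathcal M_0=[m]$ and first unmasks all the $Y$'s. At steps 0 and 1, $|\mathcal A_t|/|\mathcal R_t|\to1$ in probability, so the algorithm continues with probability tending to one.

The analyst then keeps only the $n_1$ signals and those $X$ whose larger masked candidate and whose partner $Y$ both lie in $H$. By the law of large numbers, in probability,
$$|\mathcal A_2|\sim NQ_m,\qquad V\sim NP_m,\qquad|\mathcal R_2|\sim NP_m\vee\frac{(1+\epsilon)NQ_m}q.$$
So the algorithm stops at step 2 with probability tending to one, and $\mathrm{dFDP}\to1\wedge\{qe^{(1-\epsilon)c}/(1+\epsilon)\}$. Let $\epsilon\downarrow0$. $\square$

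## Appendix C. Proof of Theorem 3.1

*Part (i).* Let $i$ be a false discovery with $\sigma=\mathrm{sgn}(z_i)$, so that $\sigma\mu_i\le0$. Call it *ordinary* if
$$\sigma a_i\le(1-\vartheta s_i^2)F,\tag{C.1}$$
and *exceptional* otherwise. For each $\sigma$, (C.1) is determined by $z_{-i}$. Write $V=V_1+V_2$ for the two counts.

*Ordinary errors.* Under (C.1), for all $x\ge F$,
$$\frac d{dx}\log\frac{\psi(x)}{\phi(\sqrt\vartheta x)}=\frac{\sigma\mu_i+\sigma a_i-(1-\vartheta s_i^2)x}{s_i^2}\le0.$$
By (A.1), $h$ is then nondecreasing, so $h(p)\le h(1-p)$ for $p<1/2$. Now (A.2) and (A.3) give $\mathbb E[V_1/(1+|\mathcal A_\tau|)]\le1$. With (3.2),
$$\mathbb E\frac{V_1}{1\vee|\mathcal R_\tau|}\le q-q_0.\tag{C.2}$$

*Exceptional errors.* If $\rho_i=0$, then $a_i=0$ and $i$ is never exceptional. This settles the case $\rho=0$. For $\rho_i>0$, let $k_i\ge k$ be defined like $k$ with $\rho_i$ in place of $\rho$, and put
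$$G_i=\frac1{k_i}\Big\{\vartheta e_i+(1-\vartheta)\frac{a_i}{\rho_i^2}\Big\}.$$
Since $\mathrm{Cov}(e_i,a_i)=\rho_i^2$, the expression in braces has variance
$$2\vartheta-\vartheta^2+(1-\vartheta)^2/\rho_i^2=k_i^2.$$
So $U_i=2\bar\Phi(|G_i|)$ is uniform on $(0,1)$. It does not depend on the analyst's choices.

If $i$ is exceptional, then $\sigma e_i\ge\sigma z_i>f_i$ and $\sigma a_i>(1-\vartheta+\vartheta\rho_i^2)f_i$. Therefore
$$\sigma G_i>\frac{f_i}{k_i}\Big\{\vartheta+\frac{(1-\vartheta)(1-\vartheta+\vartheta\rho_i^2)}{\rho_i^2}\Big\}=k_if_i\ge kf_i.$$
The function $g$ is increasing on $(0,1]$, so (3.3) gives $m\,g(U_i)\le q_0|\mathcal R_\tau|$ for every exceptional $i$. Since $\int_0^1du/g(u)=1$,
$$\mathbb E\frac{V_2}{1\vee|\mathcal R_\tau|}\le\frac{q_0}m\sum_{i:\rho_i>0}\mathbb E\frac1{g(U_i)}\le q_0.$$
Adding (C.2) proves (i).

*Part (ii).* By continuity, choose $\vartheta'\in(0,\vartheta)$ with $k(\vartheta')<k'$. Put $\lambda=\vartheta'/\vartheta<1$, and choose $v\in(0,1/2)$ with $v^{1-\lambda}<q-q_0$. Let
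$$s^2=1-\rho^2,\qquad f=(\log m)^{1/4},\qquad\theta_0=(1-\vartheta's^2)f.$$
Take $\mu=0$ and $N=\lfloor m/2\rfloor$ independent pairs $(X,Y)$ with correlation $\rho$. Any leftover coordinate is independent.

The analyst reveals every $Y$ by raising its floor to $\infty$. Each positive $X$ with $\rho Y\in[\theta_0,\theta_0+1]$ then receives the floor $f$, and every other floor is raised to $\infty$. A pair yields a survivor with probability
$$\alpha_m=\exp\Big[-\frac{f^2}2\Big\{\frac{(1-\vartheta's^2)^2}{\rho^2}+\vartheta'^2s^2+o(1)\Big\}\Big]=e^{-\{k(\vartheta')^2+o(1)\}f^2/2}.$$
In particular, $N\alpha_m\to\infty$.

Take $\mathcal M_0=\{i\in\mathcal S:p_i\wedge(1-p_i)\le v\}$. Apply Lemma A.2 conditionally on $Y$, and then the law of large numbers. In probability,
$$\frac{|\mathcal R_0|}{N\alpha_m}\to v^\lambda,\qquad\frac{|\mathcal A_0|}{N\alpha_m}\to1-(1-v)^\lambda\le v.$$
Thus (3.2) holds at step 0 with probability tending to one. So does (3.3) with $k'$ in place of $k$, because $m\,g(2\bar\Phi(k'f))=o(N\alpha_m)$. All resulting discoveries are false. $\square$

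## Appendix D. Proof of Theorem 4.1

*Part (i).* All estimates below are uniform in $\mu$ and $\Sigma$. Take $\vartheta$ small enough that $k\rho(1+\epsilon/2)>1$. Since $k<1/\rho$, we can fix an integer $j$ with $\rho+j^{-1/2}<1/k$.

We first bound the contribution of inactive blocks. Let $\bar e=j^{-1}\sum_{i\in J}\sigma_ie_i$, for a set $J$ of size $j$ and any signs $\sigma_i$. Let $d$ be its standard deviation. Splitting $e_i$ into $a_i$ and $e_i-a_i$ gives $\mathrm{Cov}(\sigma_ie_i,\bar e)\le\rho d+1/j$. Averaging over $J$ yields $d^2\le\rho d+1/j$, so $d\le\rho+j^{-1/2}$.

It follows that $j$ given mean-zero indices all survive the floor $f$ with probability at most $2^j\bar\Phi\big(f/(\rho+j^{-1/2})\big)$. If at least half of a block survives and $b\ge4j$, then at least a fraction $4^{-j}$ of its $j$-subsets survive entirely. By Markov's inequality, the number $N(f)$ of inactive indices in $\mathcal M(f)$ satisfies
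$$\mathbb EN(f)\le m\,8^j\,\bar\Phi\big(f/(\rho+j^{-1/2})\big).$$
As $D(f)=m\exp\{-k^2f^2/2+O(\log f)\}$, we get $\sum_{f\ge f_0}\mathbb EN(f)/D(f)\to0$. Hence
$$\sup_{f\ge f_0}N(f)/D(f)\to0\quad\text{in probability},\tag{D.1}$$
where $f$ ranges over the integers.

Let $f_1=\lceil(1+\epsilon/2)\rho\sqrt{2\ell}\,\rceil$. Because $nb=me^{-\ell}$, we have $D(f_1)=o(nb)$. Call an active index *strong* if $\mathrm{sgn}(\mu_i)z_i\ge f_1+1$. Each active index is strong with probability tending to one. By Markov's inequality, only $o_P(nb)$ of them are not strong, and only $o_P(n)$ active blocks are less than half strong.

So there is a set $K$ of $nb(1-o_P(1))$ strong indices that lies in $\mathcal M(f)$ for all $f\le f_1$. With probability tending to one, the first stage therefore ends at some $\hat f\le f_1$ with $D(\hat f)\le q_0|\mathcal M_0|/2$. By (D.1), $|\mathcal M_0\setminus K|=o_P(|\mathcal M_0|)$.

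By (A.4), every $i\in K$ has $p_i\le e^{-\vartheta\hat f}$, which is eventually below $1/2$. Thus $K\subseteq\mathcal R_0$. Since $nb\to\infty$, both (3.2) and (3.3) hold at step 0 with probability tending to one. Every index in $K$ is then a true discovery.

*Part (ii).* For $i$ in block $l$, let $z_i=\mu_i+\rho Y_l+\sqrt{1-\rho^2}\,\xi_i$, with all $Y_l$ and $\xi_i$ independent standard normal. This covariance lies in $\mathcal C_m(\rho)$.

Form $n$ disjoint groups of $\lfloor B/n\rfloor$ blocks. Independently in each group, activate one block uniformly at random and give it means $\Delta$. Put
$$X_l=Y_l+(1-\epsilon)\sqrt{2\ell}\;\mathbf 1(l\text{ is active}).$$
Given $X$, the data are independent of the active set. Let $\pi_l$ be the probability that block $l$ is active given $X$. Within a group, the $\pi_l$ sum to one and are ordered like the $X_l$.

With probability tending to one, the active block $l^*$ of a given group has $X_{l^*}\le(1-\epsilon/2)\sqrt{2\ell}$. The number of inactive blocks in the group above this level tends to infinity in probability. Hence $\pi_{l^*}\to0$ in probability.

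Let $T\le nb$ be the number of true discoveries, and fix $\delta\in(0,1)$. Separating the blocks with $\pi_l\le\delta^2$ from the others gives
$$\mathbb E[T\,\mathbf 1(|\mathcal R|\le nb/\delta)]\le\delta nb+b\,\mathbb E\sum_l\pi_l\mathbf 1(\pi_l>\delta^2)=nb\{\delta+P(\pi_{l^*}>\delta^2)\}.$$
If $|\mathcal R|>nb/\delta$, then $\mathrm{dFDP}\ge1-\delta$, so this event has probability at most $q/(1-\delta)$. The prior average of $\mathrm{ETD}/(nb)$ is therefore at most $\delta+q/(1-\delta)+o(1)$. Let $\delta\downarrow0$. $\square$

For the comparison after Theorem 4.1, apply the same argument with $\Sigma=I$, blocks of size one, $nb$ groups, $\Delta=(1-\epsilon)\sqrt{2\ell}$ and $X=z$. A symmetric procedure performs identically wherever the $nb$ signals are placed.

## Appendix E. Proof of Theorem 4.2

Choose $v\in(0,1/2)$ with $v^{\eta^2/2}<\epsilon/4$. Then choose $\vartheta<1$ so close to one that
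$$\frac{1-\eta^2}\vartheta\le1-\frac{\eta^2}2\qquad\text{and}\qquad1-(1-v)^{1/\vartheta}<\Big(1+\frac\epsilon4\Big)v^{1/\vartheta}.$$
Finally, take $c>0$ smaller than both $\eta^2$ and $(k^2-1)\eta^2/2$. Let $r_m=(\log m)\vee m^{1-c}\bar\Phi(f_*)$.

By (A.4), $D(f_*)=o(r_m)$. So for large $m$, (3.3) holds whenever $|\mathcal R_0|\ge r_m$.

Let $L$ count the survivors with $\mu_iz_i<0$. Again by (A.4),
$$\mathbb EL\le m\,\bar\Phi\big(f_*+\eta\sqrt{\log m}\big)\le m^{1-\eta^2}\bar\Phi(f_*)=o(r_m).$$
Let $\mathcal S'$ be the set of remaining survivors.

Each round of the first stage only compares the hidden coordinates with levels determined by the past. Given the final record, the $|z_i|$ of the survivors are therefore independent. For $i\in\mathcal S'$, the law of $|z_i|$ is $N(|\mu_i|,1)$ conditioned to exceed $f_i$. Lemma A.2 applies with $\lambda=1/\vartheta$ if $\mu_i=0$, and with $\lambda\le1-\eta^2/2$ otherwise. In both cases the conditional probabilities of $i\in\mathcal R_0$ and $i\in\mathcal A_0$ are $v^\lambda+o(1)$ and $1-(1-v)^\lambda+o(1)$.

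By the choice of $v$ and $\vartheta$, the bounded variables
$$\mathbf 1(i\in\mathcal A_0)-\mathbf 1(i\in\mathcal R_0,\ \mu_i=0)-\frac\epsilon4\,\mathbf 1(i\in\mathcal R_0),\qquad i\in\mathcal S',$$
have nonpositive conditional means for large $m$. On the event $|\mathcal S'|\ge r_m/2$, Chebyshev's inequality shows that, with conditional probability tending to one, their sum is at most $|\mathcal S'|^{2/3}$ and $|\mathcal R_0|\ge v^{1/\vartheta}|\mathcal S'|/2$.

Since $L=o_P(r_m)$, the condition $|\mathcal R_0|\ge r_m$ implies $|\mathcal S'|\ge r_m/2$ outside an event of vanishing probability. With probability tending to one, it therefore implies
$$1+|\mathcal A_0|\le1+L+|\mathcal S'|^{2/3}+\Big\{\mathrm{dFDP}(\mathcal R_0)+\frac\epsilon4\Big\}|\mathcal R_0|\le\{\mathrm{dFDP}(\mathcal R_0)+\epsilon\}|\mathcal R_0|.$$
If also $\mathrm{dFDP}(\mathcal R_0)\le q-q_0-\epsilon$, this is (3.2). $\square$

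## References

Barber, R. F. and Candès, E. J. (2019). "A knockoff filter for high-dimensional selective inference." *The Annals of Statistics*, 47(5): 2504–2537.

Barber, R. F., Candès, E. J., and Samworth, R. J. (2020). "Robust inference with knockoffs." *The Annals of Statistics*, 48(3): 1409–1431.

Benjamini, Y. and Yekutieli, D. (2005). "False discovery rate–adjusted multiple confidence intervals for selected parameters." *Journal of the American Statistical Association*, 100(469): 71–81.

Efron, B. (2007). "Correlation and large-scale simultaneous significance testing." *Journal of the American Statistical Association*, 102(477): 93–103.

Fithian, W. and Lei, L. (2022). "Conditional calibration for false discovery rate control under dependence." *The Annals of Statistics*, 50(6): 3091–3118.

Ignatiadis, N. and Huber, W. (2021). "Covariate powered cross-weighted multiple testing." *Journal of the Royal Statistical Society: Series B*, 83(4): 720–751.

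Lei, L. (2026). "How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR?" arXiv:2607.14812.

Lei, L. and Fithian, W. (2018). "AdaPT: an interactive procedure for multiple testing with side information." *Journal of the Royal Statistical Society: Series B*, 80(4): 649–679.

Leung, D. (2022). "Z-value directional false discovery rate control with data masking." Preprint.

Leung, D. and Tran, N. (2024). "Adaptive procedures for directional false discovery rate control." *Electronic Journal of Statistics*, 18. arXiv:2201.05828.

Li, A. and Barber, R. F. (2019). "Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm." *Journal of the Royal Statistical Society: Series B*, 81(1): 45–74.

Sarkar, S. K. and Zhang, S. (2025). "Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives." *Journal of Statistical Planning and Inference*, 236.

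Vovk, V. and Wang, R. (2021). "E-values: calibration, combination and applications." *The Annals of Statistics*, 49(3): 1736–1754.

Wang, R. and Ramdas, A. (2022). "False discovery rate control with e-values." *Journal of the Royal Statistical Society: Series B*, 84(3): 822–852.

Zhang, X. (2026). "Mirror and knockoff+ thresholds under dependence." arXiv:2607.17084.

Zhao, Q., Small, D. S., and Su, W. (2019). "Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions." *Journal of the American Statistical Association*, 114(527): 1291–1304.
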